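# GREEDY FEASIBLE SETS FOR FLOW AND PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider packing programs whose variables belong to the members of a clutter, and ask on which feasible sets greedy is valid for every separable concave function of the element loads. If no variable is forced to zero, the polytopes with this property are exactly the path flow polytopes of capacitated series-parallel networks with a polymatroid at each parallel composition. For integer programs on the paths of an acyclic network we obtain a complete description under the same assumption; it requires a new construction. For linear costs on an acyclic network with fixed capacities we give a criterion and show that testing it is coNP-complete.

## 1. Introduction

Let $E$ be a finite set and $B$ a *clutter* on $E$, that is, a family of nonempty subsets which covers $E$ and in which no member contains another. We identify sets with their incidence vectors. A vector $x\in\mathbb R_+^B$ has *size* $|x|=\sum_p x_p$ and *load* $Ax=\sum_p x_p\,p\in\mathbb R^E_+$. The unit vector of $p\in B$ is $\delta_p$.

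A *feasible set* $F$ is a nonempty polytope in $\mathbb R_+^B$ (the *real case*) or a nonempty finite subset of $\mathbb Z_+^B$ (the *integer case*) which is closed under decreasing coordinates. It is *loopless* if no variable vanishes on all of $F$. Given concave piecewise linear functions $\varphi_e$, we consider for each $k$ the problem

$$
\max\; W(x)=\sum_{e\in E}\varphi_e\big((Ax)_e\big),\qquad\text{subject to } x\in F,\ |x|=k. \tag{1}
$$

In the main example $B$ is the set of $s$–$t$ paths of a *network*. By this we mean an acyclic directed graph with source $s$ and sink $t$ in which every edge lies on such a path. Parallel edges are allowed, and vertices other than $s,t$ are called *inner*. Networks are composed in *series* by identifying the sink of one with the source of the next, and in *parallel* by identifying all sources and all sinks. Those built in this way from single edges are *series-parallel*.

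The greedy algorithm for (1) is the following.

**Algorithm 1**

1. $x:=0$;
2. **While** some variable can be increased within $F$ **do** steps 3 and 4:
3. choose such a variable $x_p$ of largest rate;
4. $x:=x+\varepsilon\delta_p$.

In the integer case $\varepsilon=1$, here and throughout, and the rate is $W(x+\delta_p)-W(x)$. In the real case the rate is the right derivative of $W$ in direction $\delta_p$, and $\varepsilon$ is any positive number for which the step stays in $F$ and $W$ is linear along it.

Greedy is *valid* if, however ties and step lengths are chosen, every point it passes solves (1) for its own size and it stops only at the largest feasible size. We call $F$ *greedy* if this holds for all choices of the $\varphi_e$. Note that concave functions can imitate additional capacities on the elements.

Two sources of greedy sets are classical. If $B$ consists of singletons, they are the polymatroids (Edmonds [5], Federgruen and Groenevelt [7]). If $F$ is given by edge capacities in a network, greedy is valid for all capacities and costs exactly when the network is series-parallel (Bein, Brucker and Tamir [3]). Bein and Brucker [1] explained the second source by showing that series and parallel composition of programs preserve validity. They observed that the resulting sets need not be polymatroids, and proposed to study how feasible set and objective together determine the success of greedy.

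Hoffman [9] and Bein, Brucker and Hoffman [2] found wider sufficient conditions. The closest converse is due to Hoffman and Tucker [10], who used series-parallel graphs to characterize the packing matrices for which every order of the variables gives a solution of maximum size. There, as in the theory of box-greedy matrices [6], the right side of every constraint is arbitrary, so general polymatroids are not covered. In the present paper $F$ is fixed and may be defined by any packing constraints.

We show that for loopless polytopes there is no third source: every greedy one is built from polymatroids by substitution and series composition. The network is part of the conclusion. Section 2 reduces validity to an augmentation property, and Section 3 proves this result. Section 4 determines all loopless greedy sets of integer path flows in a network, where a new form of series composition appears. Section 5 treats linear costs with fixed capacities.

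## 2. Augmentation and composition

Let $\vee$ denote the componentwise maximum. Consider the following property of $F$.

$$
\begin{gathered}\text{If } x,y\in F \text{ and } |x|<|y|, \text{ there are } p\in B \text{ and } \varepsilon>0\\ \text{with } x+\varepsilon\delta_p\in F \text{ and } Ax+\varepsilon p\le Ax\vee Ay.\end{gathered} \tag{2}
$$

Equivalently, for every $b\ge0$ all maximal elements of $F(b)=\{x\in F\mid Ax\le b\}$ have the same size. To obtain (2) from this, take $b=Ax\vee Ay$. When $B$ consists of singletons, (2) is the definition of a (real or integer) *polymatroid*.

We call $B$ *homogeneous* if some strictly positive $\ell\in\mathbb R^E$ satisfies $\ell\cdot p=1$ for all $p\in B$. Then $|x|=\ell\cdot Ax$. The paths of a network are homogeneous: give the vertices values from $0$ at $s$ to $1$ at $t$ which increase strictly along edges, and take differences.

**Lemma 1.** *Let $B$ be homogeneous, let $F$ satisfy (2), and let $y\in F$.*

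(a) *If $x\in F$ and $Ax\le Ay$, then some $\bar x\in F$ with $\bar x\ge x$ has load $Ay$. In particular $Ay-Ax\in AF$.*

(b) *If $F$ is loopless, it contains every nonnegative (integer) vector $\hat x$ with $A\hat x\le Ay$.*

**Proof.** (a) Extend $x$ to a maximal element $\bar x$ of $F(Ay)$. Then $A\bar x\le Ay$ and $\ell\cdot A\bar x\ge\ell\cdot Ay$, so the loads are equal. Also $\bar x-x\in F$.

(b) Choose $x\in F$ maximal subject to $x\le\hat x$, and suppose that $x_p<\hat x_p$. Take $\varepsilon\le\hat x_p-x_p$ with $\varepsilon\delta_p\in F$. Three applications of (a) show in turn that

$$u=Ay-Ax,\qquad u-\varepsilon p,\qquad Ay-(u-\varepsilon p)=Ax+\varepsilon p$$

belong to $AF$. By (a) again, some $\bar x\ge x$ in $F$ has $A(\bar x-x)=\varepsilon p$. Since $B$ is a clutter, $\bar x=x+\varepsilon\delta_p$. This contradicts the choice of $x$. □

**Theorem 1.** *Every greedy feasible set satisfies (2). If $B$ is homogeneous, the converse holds.*

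**Proof.** Let $x$ be maximal in $F(b)$ and let $y\in F(b)$ have larger size. Put $\varphi_e(z)=-\max(0,z-b_e)$. No rate is positive, so greedy may reach $x$ by steps of rate zero. There it stops too early or continues at a negative rate, although $W=0$ on all vectors below $y$. Thus $F$ is not greedy.

For the converse let $h(k)$ be the optimal value of (1). In the real case $h$ is concave and piecewise linear. Suppose that the current vector $x$ is optimal for its size $k$ and that larger sizes are feasible. Choose $\eta>0$ such that $h$ has constant slope $\lambda$ on $[k,k+\eta]$. In the integer case take $\eta=1$ and $\lambda=h(k+1)-h(k)$. Let $y$ be optimal for size $k+\eta$.

Take $p$ and $\varepsilon\le\eta$ from (2). Then $(Ax)_e+\varepsilon\le(Ay)_e$ for all $e\in p$. By Lemma 1(a) some $y^*\in F$ has load $Ay-\varepsilon p$, and concavity of the $\varphi_e$ gives

$$W(x+\varepsilon\delta_p)+W(y^*)\ge W(x)+W(y).$$

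Since $|y^*|=k+\eta-\varepsilon$, we have $W(y^*)\le W(y)-\varepsilon\lambda$. So the rate of $p$ is at least $\lambda$, and greedy makes a step of rate at least $\lambda$. In the integer case this step reaches the value $h(k+1)$. In the real case the slope of $h$ beyond $k$ is at most $\lambda$, so every point of the step is optimal. □

Now let $G$ be a network. A *flow* is a nonnegative (integer) combination of paths, regarded as a vector on the edges, and $|x|$ denotes its value. If $y\le x$ are flows, we call $y$ a *subflow* of $x$. Then $x-y$ is a flow, and $|x|=|y|$ implies $x=y$.

If paths $p,q$ have a common inner vertex, exchanging their parts after that vertex gives two *mixed paths*. Each of them is a subflow of $p+q$ and shares an edge with both $p$ and $q$.

A *flow system* $Z$ is a nonempty polytope of flows, or a nonempty finite set of integer flows, which contains all subflows of its members. It defines the feasible set $F_Z$ of all path vectors with load in $Z$. By Theorem 1, $F_Z$ is greedy if and only if the following holds, and we then call $Z$ *greedy* as well.

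$$
\begin{gathered}\text{If } x,y\in Z \text{ and } |x|<|y|, \text{ there are a path } p \text{ and } \varepsilon>0\\ \text{with } x+\varepsilon p\in Z \text{ and } x+\varepsilon p\le x\vee y.\end{gathered} \tag{3}
$$

Property (3) passes to the restriction of $Z$ to a subnetwork. For $u\in Z$ it also passes to the system $Z/u$ of flows $x$ with $u+x\in Z$. A path $p$ is *admissible at* $z$ if $z+\varepsilon p\in Z$ for some $\varepsilon>0$.

We use two constructions.

(i) Let $G$ be the series composition of $G'$ and $G''$, and write its flows as $x=(x',x'')$. The *series composition* of systems $Z'$ and $Z''$ consists of all $(x',x'')\in Z'\times Z''$ with $|x'|=|x''|$.

(ii) Let $G$ be the parallel composition of branches $G_1,\dots,G_n$ carrying systems $Z_1,\dots,Z_n$, and let $\Pi$ be a polymatroid with $n$ coordinates. The *polymatroid composition* consists of all $x_1+\dots+x_n$ with $x_i\in Z_i$ and $(|x_1|,\dots,|x_n|)\in\Pi$.

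Construction (i), and (ii) with $\Pi$ a box, correspond to those of [1]. Constraints as in (ii) occur in the polymatroidal networks of Lawler and Martel [12].

**Lemma 2.** *Series and polymatroid compositions of greedy systems are greedy.*

**Proof.** Let $|x|<|y|$. In (i), apply (3) on both sides and join the two paths. In (ii), augmentation in $\Pi$ gives a coordinate $i$ with $|x_i|<|y_i|$ which can be increased, and we apply (3) in $Z_i$. In each case take the smaller step length. □

**Lemma 3.** *Let $Z$ be a greedy system on the parallel composition of $G_1,\dots,G_n$, with restrictions $Z_i$. Suppose that for every $i$ and every flow $u$ outside $G_i$,*

$$
x_i,y_i\in Z_i,\quad |x_i|=|y_i|,\quad x_i+u\in Z\qquad\text{imply}\qquad y_i+u\in Z. \tag{4}
$$

*Then $Z$ is a polymatroid composition of the $Z_i$.*

**Proof.** Let $\Pi$ be the set of vectors $(|x_1|,\dots,|x_n|)$ with $x\in Z$. It is a feasible set. Applying (4) to one branch at a time shows that $Z$ has the form (ii).

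Let $\alpha,\beta\in\Pi$ with $|\alpha|<|\beta|$. Realize them by $x,y\in Z$ such that, for each $i$, one of $x_i,y_i$ is a subflow of the other. The path given by (3) lies in a branch with $\alpha_i+\varepsilon\le\beta_i$. Hence $\Pi$ is a polymatroid. □

## 3. The real case

We use the following theorem of Gurvich [8]; see also [11]. *If every member of a clutter meets every minimal transversal in exactly one element, then the clutter is the family of minterms of a monotone read-once formula.* Equivalently, it is the set of paths of a series-parallel network. The next lemma is closely related to the theorem of Hoffman and Tucker [10].

**Lemma 4.** *If a loopless polytope $F$ satisfies (2), then $B$ is the set of paths of a series-parallel network with edge set $E$.*

**Proof.** $F$ contains all sufficiently small nonnegative vectors. By scaling, for every $b\ge 0$ all maximal solutions of $Ax\le b$, $x\ge0$ have the same size.

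Let $p\in B$ and let $C$ be a minimal transversal. Let $b$ be $1$ on $C\cap p$, zero on $C\setminus p$, and $|E|$ elsewhere. Then $\delta_p$ is a maximal solution. For each $e\in C\cap p$ some member of $B$ meets $C$ in $e$ alone, and these members form a solution of size $|C\cap p|$. Hence $|C\cap p|=1$. □

**Lemma 5.** *Every real greedy flow system $Z$ on a series-parallel network $G$ is obtained from intervals on single edges by series and polymatroid compositions.*

**Proof.** If $p$ and $q$ are admissible at $z$, then $z+\varepsilon(p+q)\in Z$ for small $\varepsilon$, by convexity. So their mixed paths are admissible at $z$. We now use induction on the number of edges.

*Case 1: $G$ is a series composition.* The projections $Z',Z''$ of $Z$ are greedy flow systems. Given $x,y\in Z$ of equal value, we must show that $(x',y'')\in Z$. Choose $z\in Z$ maximal subject to $z\le(x',y'')$, and suppose that $|z|<|x|$. Let $p$ be obtained from (3) for $z,x$, and $q$ from (3) for $z,y$. The mixed path $(p',q'')$ is admissible at $z$, and a small step along it stays below $(x',y'')$. This contradicts the choice of $z$. Hence $z=(x',y'')$.

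*Case 2: $G$ is a parallel composition.* Choose the branches $G_i$ so that each is a single edge or a series composition. By Lemma 3 it suffices to prove (4). For a single edge there is nothing to prove, so assume that all paths of $G_i$ have a common inner vertex. Choose a subflow $z$ of $y_i$ which is maximal subject to $z+u\in Z$.

Let $q_1,q_2$ be paths of $G_i$ with a common edge, where $q_1$ is admissible at $z+u$ and $q_2$ is admissible at $z$. We claim that $q_2$ is admissible at $z+u$. For small $\varepsilon$, both $\varepsilon q_1+u$ and $\varepsilon q_2$ lie in $Z/z$. Choose $m\in Z/z$ maximal subject to

$$\varepsilon q_2\le m\le(\varepsilon q_1+u)\vee\varepsilon q_2 .$$

By (3), $|m|\ge\varepsilon+|u|$. Within $G_i$ the flow $m-\varepsilon q_2$ is supported on a proper subset of $q_1$, so it vanishes there. Hence $m=\varepsilon q_2+u$, which proves the claim.

Suppose that $z\ne y_i$. Applied to $z+u$ and $x_i+u$, (3) gives a path $q$ of $G_i$ which is admissible at $z+u$. Let $\tilde q$ be a path in the support of $y_i-z$. Both are admissible at $z$, and so is a mixed path $\hat q$ of the two. The claim, applied to $q,\hat q$ and then to $\hat q,\tilde q$, shows that $\tilde q$ is admissible at $z+u$. This contradicts the choice of $z$. □

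**Theorem 2.** *Let $B$ be any clutter and $F$ a loopless feasible polytope. The following are equivalent.*

(a) *$F$ is greedy.*

(b) *For every $b\ge0$, all maximal elements of $F(b)$ have the same size.*

(c) *$B$ is the set of paths of a series-parallel network, and $F=F_Z$ for a system $Z$ obtained from intervals on single edges by series and polymatroid compositions.*

**Proof.** Theorem 1 shows that (a) implies (b). Assume (b). Lemma 4 gives the network, so $B$ is homogeneous. By Lemma 1(b), $Z=AF$ is a flow system and $F=F_Z$. Lemma 5 now gives (c). Finally, (c) implies (a) by Lemma 2 and Theorem 1. □

Thus a loopless greedy polytope is described by edge capacities and, at each parallel composition, by submodular bounds on the total flow through sets of branches. In particular its constraints can be written in the form $\sum_{p\in S}x_p\le b(S)$ which was assumed in [1].

## 4. The integer case

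In this section all flows are integral, and the *rank* of a system is the largest value of a member. It suffices to check (3) for $|y|=|x|+1$, since $y$ may be replaced by a subflow.

Every system of rank one is greedy, whatever the network. There is also a new construction. Let $G$ be the series composition of $G'$ and $G''$, which carry systems $Z',Z''$ of rank $r-1\ge1$. Let $T$ be a nonempty set of flows of value $r$ in $G$. The *sections* at $y\in T$ are

$$Z'\cup\{u'\mid (u',y'')\in T\}\qquad\text{and}\qquad Z''\cup\{u''\mid (y',u'')\in T\}.$$

Suppose that all sections are flow systems. Then the union of $T$ with the series composition of $Z'$ and $Z''$ is a flow system, which we call the *coupled series composition* of these sections. It is an ordinary series composition when $T$ is a product set.

**Lemma 6.** *A coupled series composition of greedy sections is greedy.*

**Proof.** Let $|y|=|x|+1$. If $|y|<r$, augment on both sides separately. If $y\in T$, apply (3) to $x',y'$ in the first section at $y$. This gives a flow $(x'+p',y'')\in T$. Now apply (3) to $x'',y''$ in the second section at this flow. We obtain $(x'+p',x''+p'')\in T$, and it lies below $x\vee y$. □

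**Example.** Put two bundles of three parallel edges in series. Let $Z$ consist of all $0/1$ flows of value at most two, with one of the nine flows of value two omitted. Each section is a matroid of rank two on three elements, either uniform or with one parallel pair. So $Z$ is greedy. It is neither a series nor a polymatroid composition of systems on smaller networks.

We show that nothing further is needed. In Lemmas 7–10, $Z$ is a greedy system, and we delete the edges which it never uses. Two distinct paths $p,q\in Z$ are *independent* if $p+q\in Z$ and they have no common inner vertex. The *excess* of $x$ over $y$ is $\sum_e\max(0,x_e-y_e)$. The next lemma takes the place of Duffin's exclusion of the Wheatstone bridge [4].

**Lemma 7.** *If $p_1,p_2$ are independent, then every path $q\in Z$ is independent of $p_1$ or of $p_2$.*

**Proof.** The flow $p_1+p_2$ is a $0/1$ vector and contains only the paths $p_1,p_2$. So (3) gives, for every path $q\in Z$,

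$$q\cap p_i=\emptyset\quad\text{and}\quad q+p_i\in Z\qquad\text{for some } i. \tag{5}$$

First suppose that $q$ shares an edge with $p_1$. Then (5) holds with $i=2$. If $q$ and $p_2$ had a common inner vertex, one of their mixed paths would lie in $Z$ and share edges with both $p_1$ and $p_2$, contrary to (5). Thus a path of $Z$ which shares an edge with one member of an independent pair is independent of the other.

Now let $q$ be arbitrary, with $i=2$ in (5), say. If $q$ is not independent of $p_2$, they have a mixed path $\hat q\in Z$. It shares an edge with $p_2$, so it is independent of $p_1$. Since $q$ shares an edge with $\hat q$, it too is independent of $p_1$. □

Hence "not independent" is an equivalence relation on the paths in $Z$. Let $G_1,\dots,G_n$ be the unions of its classes. They share no edges and no inner vertices, so $G$ is their parallel composition.

**Lemma 8.** *$Z$ is a polymatroid composition of its restrictions to $G_1,\dots,G_n$.*

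**Proof.** We prove (4) by induction on $|u|$, the case $u=0$ being trivial. Write $u=u_0+p$ with a path $p$. By induction, $y+u_0\in Z$ for all $y\in Z_i$ of value $|x_i|$. Among those which also satisfy $y+u\in Z$, choose one of least excess over $y_i$.

Suppose that $y\ne y_i$. Take a path $q\le y$ through an edge on which $y$ exceeds $y_i$, and put $z=y-q$. Applying (3) to $z,y_i$ gives a path $\tilde q$ such that $z+\tilde q\in Z_i$ has smaller excess than $y$.

In $Z/(z+u_0)$ the paths $q$ and $p$ are independent, and $\tilde q$ is a member. The paths $q,\tilde q$ are not independent there, because they are not independent in $Z$. By Lemma 7, $\tilde q$ is independent of $p$. Hence $z+\tilde q+u\in Z$, contrary to the choice of $y$. This proves (4), and Lemma 3 applies. □

**Lemma 9.** *If $n=1$ and the rank is at least two, then $G$ is a single edge or a series composition.*

**Proof.** Suppose that $2e\in Z$ for an edge $e$ from $s$ to $t$. By (3), any other path in $Z$ would be independent of $e$. So $G$ is this edge.

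Otherwise every $y\in Z$ of value two has an inner vertex through which both units pass. Let $v(y)$ be the first one. Choose $y$ so that $v=v(y)$ is as late as possible in a fixed topological order. The part of $y$ before $v$ consists of two $s$–$v$ paths $L_1,L_2$ which meet only at their ends. We show that every path in $Z$ passes through $v$, which proves the lemma.

Let $q\in Z$ be a path avoiding $v$, and let $p$ be obtained from (3) for $q,y$. The vertex $w=v(q+p)$ lies on $q$, so it differs from $v$ and therefore precedes $v$. It also lies on $p$. Thus $p$ begins with one of the $L_j$, say $L_1$, and $w$ is an interior vertex of $L_1$. In particular $L_1$ and $L_2$ are distinct and have no common edge.

Follow $p$ up to $w$ and then $q$. The resulting path $q_1\in Z$ avoids $v$ and contains the first edge of $L_1$. Repeat the argument with $q_1$ in place of $q$. Its partner from (3) must now begin with $L_2$, and $q_1$ meets $L_2$ at an interior vertex.

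Follow $q_1$ up to that vertex and then its partner. This gives a path $q_2\in Z$ containing the first edge of $L_1$ and the last edge of $L_2$. Both edges carry one unit in $y$, and every path in $y$ uses one of them. So (3) fails for $q_2,y$, a contradiction. □

**Lemma 10.** *If $G$ is a series composition and $Z$ has rank $r\ge2$, then $Z$ is a coupled series composition of greedy sections.*

**Proof.** Let $y,z\in Z$ with $|y|=|z|+1$. We claim that some path $p''$ of $G''$ satisfies

$$(y',\,z''+p'')\in Z\qquad\text{and}\qquad z''+p''\le z''\vee y''. \tag{6}$$

Among the members $(u',z'')$ of $Z$, choose one for which $u'$ has least excess over $y'$. Apply (3) to it and $y$, obtaining a path $(p',p'')$. Adding $p'$ creates no excess. If $u'$ exceeds $y'$ on some edge, take a path $q'\le u'$ through this edge. Then $(u'+p'-q',z'')$ is a subflow of the augmented flow and has smaller excess, a contradiction. Hence $u'\le y'$, and so $u'+p'=y'$. This proves (6).

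Let $T$ consist of the members of value $r$, and let $Z',Z''$ be the projections of $Z\setminus T$. Suppose that $x,z\in Z\setminus T$ have equal value. By (3) we can add a path to $x$, obtaining $y\in Z$. Then $(x',z'')$ is a subflow of the flow in (6). Thus $Z\setminus T$ is the series composition of $Z'$ and $Z''$.

The sections are closed under subflows because $Z$ is. Within a section, (3) follows by projection from $Z$ when the larger flow has value less than $r$. When it has value $r$, (3) is statement (6) or its mirror image. □

**Theorem 3.** *An integer flow system which uses every edge of its network is greedy if and only if it is obtained by polymatroid compositions and coupled series compositions from systems on single edges and systems of rank one. A loopless integer feasible set on the paths of a network is greedy if and only if it equals $F_Z$ for such a system $Z$.*

**Proof.** The constructions give greedy systems by Lemmas 2 and 6. Conversely, let $Z$ be greedy, of rank at least two, and not on a single edge. If $n\ge2$, apply Lemma 8. If $n=1$, apply Lemmas 9 and 10. The constituents are greedy and have fewer edges, so induction applies. The last statement follows from Theorem 1 and Lemma 1(b). □

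If all flows in $Z$ are $0/1$ vectors, every objective in (1) is linear on $F_Z$ up to a constant. For such systems Theorem 3 characterizes validity for all linear edge costs. On a bundle of parallel edges the systems in question are the matroids.

## 5. Linear costs

For larger capacities, validity for linear costs is a weaker requirement. Let $Z$ consist of all integer flows below a fixed integer capacity vector. A flow of $Z$ is *blocking* in a subgraph if it is supported there and no path of the subgraph is admissible at it.

**Theorem 4.** *In an acyclic network with fixed integer capacities, greedy is valid for all linear edge costs if and only if, in every subgraph, every blocking flow is a maximum flow of that subgraph. With capacities written in binary, deciding this property is coNP-complete, even for networks with four vertices.*

**Proof.** If the condition fails in a subgraph, give its edges cost $0$ and all others cost $-1$. Greedy may reach the offending blocking flow, and then fails as in Theorem 1.

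Conversely, assume the condition. Let $x,y$ be optimal for the costs $c$ and the values $k,k+1$, and put $\lambda=c\cdot(y-x)$. The optimal cost over real flows is concave in the flow value and linear between consecutive integers, and at integers it is attained by integer flows. Hence $x$ and $y$ both maximize $c\cdot z-\lambda|z|$ over all real flows $z$ within the capacities.

In the support of $x+y$ the flow $x$ is not maximum. So some path $p\le x+y$ is admissible at $x$. The real flow $(x+y-p)/2$ respects the capacities, and comparing it with $(x+y)/2$ gives $c\cdot p\ge\lambda$. Thus $x+p$ is optimal, and so is the result of every greedy step from $x$.

A subgraph and a blocking flow certify failure, so the problem is in coNP. For hardness, take an instance of SUBSET SUM with positive integers $\alpha_1,\dots,\alpha_n$ and target $K\ge1$. Use vertices $s,v,w,t$ and the following edges:

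- parallel edges $(s,v)$ of capacities $\alpha_1,\dots,\alpha_n$;
- edges $(v,w)$ and $(w,t)$ of capacity $K$;
- edges $(s,w)$ and $(v,t)$ of capacity $1$.

If some of the $\alpha_i$ sum to $K$, delete the other edges $(s,v)$. Then $K$ units along $s,v,w,t$ form a blocking flow, and $s,w,v,t$ is an augmenting path.

Conversely, suppose that a blocking flow of some subgraph is not maximum. It has an augmenting path with a backward edge, and this can only be $s,w,v,t$. So $(s,w)$ and $(v,t)$ belong to the subgraph and carry no flow, while $(v,w)$ and $(w,t)$ carry flow. Since the flow is blocking, $(w,t)$ and all edges $(s,v)$ of the subgraph are saturated. The capacities of the latter therefore sum to $K$. □

Adding a large multiple of $\ell$ makes any cost vector positive and changes neither the greedy choices nor the solutions of (1). So Theorem 4 also holds for positive costs.

## 6. Concluding remarks

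Theorem 1 makes precise how objective and feasible set interact. The objective enters only through the sets $F(b)$ on which maximal solutions must have equal size. This is why the same feasible set can be greedy for one network and not for another, as in the example of [1]. By Theorem 2, a loopless greedy polytope always has a polymatroid explanation, with one polymatroid for each parallel composition.

Concave objectives are essential for these descriptions. Unless NP = coNP, Theorem 4 excludes a polynomially checkable decomposition of the capacitated networks on which greedy is valid for linear costs alone.

We have not classified the greedy integer sets on arbitrary clutters. The matchings of a complete graph on at least three vertices, with loads on the vertices, are greedy by Theorem 1, yet their clutter is not the path set of any network. Further constructions are therefore needed in that case.
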